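# Positive gradient-descent schedules realize every finite strictly increasing dimension profile

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed step schedule, the worst terminal objective value $W_d$ of gradient descent on convex 1-smooth functions is nondecreasing in the dimension $d$. We prove a converse. Given any numbers $0<w_1<\dots<w_D<w_\infty$, every sufficiently long horizon admits a positive schedule with $W_d=w_d$ for $d\le D$ and with dimension-free worst case $w_\infty$. All steps after the first can be kept in $[1,2+\varepsilon]$, and so can the first if the values are prescribed only up to a common factor. Every bounded nondecreasing positive sequence, ties included, is realized within any prescribed relative error, in all dimensions at once, on a full-dimensional cube of schedules. Within the same error, it is also the sequence of leading constants of one infinite schedule that converges at rate $M^{-\alpha}$, for any $0<\alpha<1$. The proof alternates a block that removes one dimension with a block that imposes a common lower level on all dimensions.

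## 1 Dimension profiles

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that attain their minimum and have a 1-Lipschitz gradient. We always normalize so that $\min f=f(0)=0$. An *instance* in dimension $d$ is a pair $(f,x_0)$ with $f\in\mathcal F_d$ and $\|x_0\|\le1$. A positive schedule $h=(h_1,\dots,h_M)$ generates the points

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad 1\le k\le M,\tag{1}$$

and has the worst-case values

$$W_d^{(M)}(h)=\sup\{f(x_M):(f,x_0)\text{ is an instance in dimension }d\},\qquad W_\infty^{(M)}(h)=\sup_dW_d^{(M)}(h).\tag{2}$$

We call $(W_d^{(M)}(h))_{d\ge1}$ the *dimension profile* of $h$. It is positive and nondecreasing. We ask whether it must satisfy anything else.

In the performance estimation framework [3, 4], the dimension enters as a rank constraint, and the profile is constant from $d=M+2$ on. Bell [1, 2] proved that $W_1^{(M)}<W_2^{(M)}$ on a cube of positive schedules for every $M\ge3$. The same gap holds along one infinite schedule with summable steps [1]. Dimension effects have also been observed numerically for an extrapolated output [5] and proved for one step with an inexact gradient [6]. These results exhibit individual gaps and leave the shape of the profile open.

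Theorem 9 prescribes the exact values in any finite number of dimensions, together with $W_\infty^{(M)}$, provided that they increase strictly. Theorem 10 identifies the uniform closure of the set of all profiles. For example, the worst cases in dimensions $1,\dots,100$ can agree within one percent while dimension $101$ is a million times worse. Theorem 11 treats convergent infinite schedules.

The construction works with terminal gradient norms. Up to scale, the block of Section 4 turns a sequence $(\gamma_1,\gamma_2,\dots)$ of worst-case norms into $(0,\gamma_1,\gamma_2,\dots)$. The block of Section 3 then replaces each entry $\gamma$ by $\max\{1,t\gamma\}$, where $t$ is a free parameter. This maximum reflects the competition between a Huber function and a quadratic that is familiar from constant steps [3, 4, 8].

## 2 Anchored instances

Every $f\in\mathcal F_d$ satisfies [4, Corollary 1]

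$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{3}$$

Adding two copies gives

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$

Inequality (4) is unchanged when $\nabla f$ is replaced by $I-\nabla f$. It also implies [1, Lemma 2]

$$\operatorname{Lip}(I-t\nabla f)\le\max\{1,t-1\}\qquad(t\ge0).\tag{5}$$

The next lemma follows the stability argument of [1, Lemma 3].

**Lemma 1** (Stability)**.** *Let $\Lambda\ge1$ and $h\in[0,1+\Lambda]^m$. If $y_0=x_0$ and the points $y_k$ obey (1) with additive errors of norm at most $\eta$, then $\|y_m-x_m\|\le m\Lambda^m\eta$. On $[0,1+\Lambda]^m$, the functions $W_d^{(m)}$, $1\le d\le\infty$, are Lipschitz with a common constant.*

*Proof.* By (5), $\|y_k-x_k\|\le\Lambda\|y_{k-1}-x_{k-1}\|+\eta$, which gives the first claim. All iterates of an instance lie in the ball of radius $\Lambda^m$, where $\|\nabla f\|\le\Lambda^m$. Changing each step by at most $\delta$ therefore creates errors of norm at most $\delta\Lambda^m$ and changes $f(x_m)$ by at most $m\Lambda^{3m}\delta$. Now take suprema. □

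Define the *quadratic set* of $f$ by

$$Z(f)=\{y:\nabla f(y)=y\}.$$

It is the set of minimizers of the convex function $\frac12\|\cdot\|^2-f$. Hence it is convex and contains $0$, and $f(y)=\frac12\|y\|^2$ on it. An instance is *anchored* for $h$ if

$$\|x_0\|=1\qquad\text{and}\qquad -x_0,\ x_M,\ -x_M\in Z(f).$$

Let $\Gamma_d(h)$ be the supremum of $\|\nabla f(x_M)\|$ over all instances in dimension $d$, and let $\Gamma_d^\circ(h)\le\Gamma_d(h)$ be the supremum over the anchored ones. Put $\Gamma_0(h)=0$. The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ shows that $\|\nabla f(x_M)\|\le\Gamma_d(h)\|x_0\|$ for every initial point.

**Lemma 2** (Elementary bounds)**.** *For every positive schedule $h$ and every $d\ge1$,*

$$\Gamma_d^\circ(h)\ge\Big(1+\sum_kh_k\Big)^{-1}.\tag{6}$$

*Appending a step $t\in[1,2]$ keeps an anchored instance anchored and multiplies its terminal point by $1-t$. The one-step schedule $h=(1)$ has $\Gamma_d^\circ(h)=\Gamma_d(h)=\frac12$.*

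*Proof.* Let $\mu$ be the right side of (6). Take $f'(x)=\min\{x,\mu\}$ and $x_0=1$. All iterates are at least $\mu$, and $x_M=\mu$. Since $Z(f)=(-\infty,\mu]$, this instance is anchored. It embeds in every dimension.

The second claim holds because $[-x_M,x_M]\subset Z(f)$.

For $h=(1)$, write $g_k=\nabla f(x_k)$. Applying (4) to the pairs $(x_0,x_1)$ and $(x_1,0)$ gives $\langle g_1,g_0\rangle\ge\|g_1\|^2$ and $\langle g_1,x_1\rangle\ge\|g_1\|^2$. Their sum is $\langle g_1,x_0\rangle\ge2\|g_1\|^2$. Thus $\|g_1\|\le\frac12$, which matches (6). □

## 3 Damping with steps near two

In this section the dimension and the norm of $x_0$ are arbitrary. Along a trajectory, write

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad s_k=\|g_k+g_{k+1}\|^2.$$

For steps near two, $s_k$ is small during an oscillation and is close to $4\|g_k\|^2$ during a steady drift.

**Lemma 3** (One-step estimates)**.** *Let $h_{k+1}=1+a$ with $\frac12\le a\le1$, and put $\beta=(3a-1)/(3-a)$. Then*

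$$f_k-f_{k+1}\ge\tfrac a2s_k,\tag{7}$$

$$\|x_k\|^2-\|x_{k+1}\|^2\ge2(1+a)\big(f_k-\tfrac12\|g_k\|^2\big)\ge0,\tag{8}$$

$$\|g_{k+1}\|^2\le\beta\|g_k\|^2+\tfrac{1-\beta}4s_k\le a^2\|g_k\|^2+2(1-a)(f_k-f_{k+1}).\tag{9}$$

*Along any $n\ge1$ steps in $[\frac32,2]$, the sequences $f_k$, $\|x_k\|$ and $\|g_k\|$ are nonincreasing, and*

$$f_n\le\tfrac12\|g_0\|^2+\frac{\|x_0\|^2}{3n}.\tag{10}$$

*Proof.* Inequality (3) gives

$$f_k-f_{k+1}\ge\tfrac12\|g_k\|^2+\tfrac12\|g_{k+1}\|^2+a\langle g_k,g_{k+1}\rangle\ge\tfrac a2s_k.$$

Applied to $x_k$ and $0$ in both orders, it gives $\langle g_k,x_k\rangle\ge f_k+\frac12\|g_k\|^2$ and $f_k\ge\frac12\|g_k\|^2$. Expanding $\|x_{k+1}\|^2$ now bounds the left side of (8) below by $2(1+a)(f_k-\frac a2\|g_k\|^2)$, which proves (8).

Inequality (4) for $x_k,x_{k+1}$ reads

$$\|g_{k+1}\|^2\le a\|g_k\|^2+(1-a)\langle g_k,g_{k+1}\rangle.$$

Substituting $2\langle g_k,g_{k+1}\rangle=s_k-\|g_k\|^2-\|g_{k+1}\|^2$ gives the first part of (9). The second part follows from (7) and

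$$0\le\beta=a^2-\frac{(1-a)^3}{3-a}\le a^2,\qquad 1-\beta\le2(1-a).\tag{11}$$

The map $T=I-(1+a)\nabla f$ is nonexpansive by (5), so $\|T^2x_k-Tx_k\|\le\|Tx_k-x_k\|$. This says that $\|g_{k+1}\|\le\|g_k\|$. Finally, for $k<n$ the left side of (8) is at least $3(f_n-\frac12\|g_0\|^2)$. Summation gives (10). □

The proof of (12) below adapts the summation of monotone gradient norms used in [7] to the quantities $s_k$.

**Lemma 4** (Constant runs)**.** *Consider $n$ steps of length $1+a$, where $\frac12\le a\le1$. For $1\le l<n$,*

$$a^2s_l\le\frac{\|x_0\|^2}{l^2}+\frac{2\|g_0\|^2}{l},\tag{12}$$

$$\|g_n\|^2\le a^{2n}\|g_0\|^2+\tfrac14s_l+2(1-a)a^{2(n-l)}f_0.\tag{13}$$

*Proof.* We have $(1+a)^2s_k=\|x_{k+2}-x_k\|^2$, so nonexpansiveness makes $s_k$ nonincreasing. By (7), $f_k\ge(l-k)as_l/2$ for $k<l$. Summing (8) over these $k$ gives

$$\|x_0\|^2\ge2(1+a)\Big(\frac{al^2s_l}4-\frac l2\|g_0\|^2\Big)\ge a^2l^2s_l-2l\|g_0\|^2,$$

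which is (12).

Iterating the first part of (9) gives

$$\|g_n\|^2\le\beta^n\|g_0\|^2+\frac{1-\beta}4\sum_{k<n}\beta^{n-1-k}s_k.$$

The terms with $k\ge l$ contribute at most $s_l/4$. For the others, use $\beta^{n-1-k}\le\beta^{n-l}$, the bound $\sum_ks_k\le4f_0$ from (7), and (11). □

**Proposition 5** (The damping block)**.** *Let $\delta>0$ and let $\mathcal T\subset(0,\infty)$ be compact. There are arbitrarily small numbers $\sigma>0$ with the following property. Some continuous family $R(t)$, $t\in\mathcal T$, of schedules of one length, with steps in $[\frac32,2]$, satisfies*

$$\prod_k|1-R_k(t)|=\sigma t,\qquad \sigma\sum_kR_k(t)\le1+\delta.\tag{14}$$

*In every dimension, each trajectory of $R(t)$ with $\|x_0\|\le2$ has terminal gradient*

$$\|g_{\rm end}\|^2\le\sigma^2\big(t^2\|g_0\|^2+\|x_0\|^2+\delta\big).\tag{15}$$

*Proof.* Fix an integer $L\ge2$ such that $5/L\le\delta$ and $4L^2/(L-1)^2\le4+\delta/2$. For a large integer $N$, put $\sigma=1/(2LN)$ and define $a,b>0$ by

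$$a^{N}=N^{-1/8},\qquad b^{LN}=\sigma tN^{5/8}=\frac t{2L}N^{-3/8}.$$

Let $R(t)$ consist of $5N$ steps of length $1+a$ followed by $LN$ steps of length $1+b$. All estimates below refer to $N\to\infty$ and are uniform in the dimension, the function, the initial point and $t\in\mathcal T$. Both $1-a$ and $1-b$ are positive and $O(N^{-1}\log N)$. Hence the steps lie in $[\frac32,2]$ for large $N$, and (14) holds.

During the first run, the second part of (9) gives $\|g_k\|^2\le a^{2k}\|g_0\|^2+2(1-a)f_0$. Since $\|g_0\|\le2$ and $f_0\le2$,

$$\|g_{2N}\|^2=O(N^{-1/2}),\qquad\|g_{4N}\|^2=O(N^{-1}\log N).$$

Starting (12) at $x_{2N}$ gives $s_{3N}=O(N^{-3/2})$. Now apply (13) with $n=5N$ and $l=3N$, and start (10) at $x_{4N}$. This yields

$$\|g_{5N}\|^2\le N^{-5/4}\big(\|g_0\|^2+o(1)\big),\qquad f_{5N}=O(N^{-1}\log N).\tag{16}$$

Apply (13) to the second run with $n=LN$ and $l=(L-1)N$. By (16), its first term is at most $\sigma^2(t^2\|g_0\|^2+o(1))$. By (12), (16) and $\|x_{5N}\|\le\|x_0\|$, its second term is at most

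$$\frac{\|x_0\|^2+o(1)}{4(L-1)^2N^2}\le\sigma^2\Big(\|x_0\|^2+\frac\delta2+o(1)\Big).$$

Since $b^{2N}=O(N^{-3/(4L)})$, its third term is $O(N^{-2-3/(4L)}\log^2N)=o(\sigma^2)$. Thus (15) holds for all large $N$. □

## 4 Removing one dimension

Let $h\in[1,3]^m$ have at least one step equal to $1$. For $0<\omega<1$, let $K$ be the least even integer with $K\ge\omega^{-8}$, and set

$$h^\omega=(\underbrace{2,\dots,2}_{K},\ 2+\omega,\ 1,\ h_1,\dots,h_m).\tag{17}$$

A gradient that survives the first $K$ steps forces the function to be almost quadratic along its direction. The next two steps pass to the scale $\omega$. At that scale this direction splits off, and the unit step of $h$ erases its contribution.

**Proposition 6** (The dimension shift)**.** *Let $\omega\le2^{-m}$. For every instance in dimension $d\ge1$ there is $\nu\in[0,1]$ such that the terminal point of $h^\omega$ satisfies*

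$$\|x_{\rm end}\|^2\le1-\nu^2+O(\omega),\qquad\|\nabla f(x_{\rm end})\|\le\frac\omega2\big(\nu\,\Gamma_{d-1}(h)+O(\omega^{1/4})\big).\tag{18}$$

*The implied constants depend only on $m$. For $d\ge2$,*

$$\Gamma_d^\circ(h^\omega)\ge\frac\omega2\,\Gamma_{d-1}^\circ(h).\tag{19}$$

*Proof.* We first prove (18). Put

$$v=\nabla f(x_K),\qquad\nu=\|v\|,\qquad z=x_K-v,\qquad\xi=v+\nabla f(z-v).$$

By (4), $\langle z,v\rangle\ge0$. Therefore

$$\|z\|^2+\nu^2\le\|x_K\|^2\le1.\tag{20}$$

If one more step of length two were taken, then $\|\xi\|^2$ would equal $s_K$. The monotonicity of $s_k$ and (7) give $(K+1)\|\xi\|^2\le2f(x_0)\le1$. Hence $\|\xi\|\le\omega^4$.

The map $p(y)=y-\nabla f(z+y)$ satisfies (4), with $p(v)=0$ and $p(-v)=-\xi$. Comparing an arbitrary $y$ with $v$ and with $-v$ gives

$$\langle p(y),y-v\rangle\ge\|p(y)\|^2,\qquad\langle p(y)+\xi,y+v\rangle\ge\|p(y)+\xi\|^2.\tag{21}$$

At $y=0$, the sum of these inequalities gives $\|p(0)\|^2\le\langle\xi,v\rangle$. Thus $\|\nabla f(z)\|=\|p(0)\|\le\omega^2$.

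The steps $2+\omega$ and $1$ move $z+v$ to $z+y_0$, where $y_0=p(-(1+\omega)v)$. At $y=-(1+\omega)v$, the second inequality in (21) becomes

$$\Big\|y_0+\xi+\frac\omega2v\Big\|\le\frac{\omega\nu}2.\tag{22}$$

Write $z+y_1,\dots,z+y_m$ for the remaining iterates. By (5), $\|y_k\|\le2\|y_{k-1}\|+3\|\nabla f(z)\|$, so $\|y_k\|=O(\omega\nu+\omega^2)$. With (20), this proves the first bound in (18). If $\nu\le\omega^{1/2}$, the terminal gradient is $O(\omega^{3/2})$, and the second bound follows as well.

Suppose that $\nu>\omega^{1/2}$, and let $P$ be the orthogonal projection onto $v^\perp$. For $\|y\|=O(\omega)$ we have $\|p(y)\|=O(\omega)$. The two inequalities in (21) then give $|\langle p(y),v\rangle|=O(\omega^2)$, so

$$\|(I-P)p(y)\|=O(\omega^{3/2}).\tag{23}$$

Using (23) at both $y$ and $Py$, we obtain from (4)

$$\|p(y)-p(Py)\|^2\le\langle p(y)-p(Py),(I-P)y\rangle=O(\omega^{5/2}).\tag{24}$$

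On $v^\perp$, define $\tilde f(u)=f(z+u)-f(z)-\langle\nabla f(z),u\rangle$. This is a convex 1-smooth function of $d-1$ variables, minimized at $0$. Put

$$F(y)=\tfrac12\|(I-P)y\|^2+\tilde f(Py).$$

Then $\nabla F(y)=y-Pp(Py)+Pp(0)$. By (23) and (24),

$$\nabla f(z+y_k)=\nabla F(y_k)+O(\omega^{5/4})\qquad(0\le k\le m).$$

Consider the exact trajectory of $h$ on $F$ from $y_0$. Its component along $v$ vanishes from the unit step onward. Its terminal gradient therefore has norm at most $\Gamma_{d-1}(h)\|Py_0\|$. Here $\Gamma_{d-1}(h)\le2^m$, and $\|Py_0\|\le\omega\nu/2+\omega^4$ by (22). Lemma 1 places $y_m$ within $O(\omega^{5/4})$ of the end of this exact trajectory. This completes the proof of (18).

For (19), let $(\tilde f,u)$ now be any anchored instance for $h$ in dimension $d-1$, with terminal point $u_m$. Put $\rho=\omega/2$, and on $\mathbf R\times\mathbf R^{d-1}$ define

$$F(\tau,y)=\tfrac12\tau^2+\rho^2\tilde f(y/\rho),\qquad q=(-1,u),\qquad\Omega=\{g:\langle q,g\rangle\le1\}.$$

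Let $f=(F^*+\iota_\Omega)^*$, where the star denotes Fenchel conjugation and $\iota_\Omega$ is the convex indicator of $\Omega$. The function $F^*+\iota_\Omega$ is closed and 1-strongly convex, and has minimum value $0$ at the origin. Hence $f\in\mathcal F_d$ and $\min f=f(0)=0$. Subgradient inversion gives

$$\nabla f(x+\lambda q)=\nabla F(x)\tag{25}$$

whenever $\nabla F(x)\in\Omega$ and $\lambda=0$, and also whenever $\nabla F(x)$ lies on the boundary of $\Omega$ and $\lambda\ge0$.

Start at $x_0=(1,0)$. By (25), both $\pm x_0$ lie in $Z(f)$, so the first $K+1$ steps lead to $(-1-\omega,0)$. This point equals $\bar x+\rho q$ with $\bar x=(-1-\rho,-\rho u)$. Because $-u\in Z(\tilde f)$, we have $\nabla F(\bar x)=\bar x$. Also $\langle q,\bar x\rangle=1$. By (25), the next unit step leads to $\rho q=(-\rho,\rho u)$.

Every gradient $g$ along the trajectory of $h$ on $F$ from $\rho q$ satisfies

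$$|\langle q,g\rangle|\le2^m\rho\|q\|^2=2^m\omega\le1.$$

By (25), this is also the trajectory on $f$. It ends at $(0,\rho u_m)$, and (25) shows that both $\pm(0,\rho u_m)$ lie in $Z(f)$. The instance is therefore anchored, with terminal gradient norm $\rho\|u_m\|$. Taking the supremum proves (19). □

## 5 Prescribed profiles

Let $\mathcal P_D=\{\gamma\in\mathbf R^D:0<\gamma_1\le\dots\le\gamma_D\}$. We extend each $\gamma\in\mathcal P_D$ by setting $\gamma_d=\gamma_D$ for $D<d\le\infty$. The schedules are built in continuous families, so that a fixed-point argument can later remove the error.

**Proposition 7** (Gradient profiles)**.** *Let $\mathcal C\subset\mathcal P_D$ be compact and let $0<\varepsilon<1$. There are $\sigma>0$, an integer $m$, and a continuous family $h(\gamma)\in[1,2+\varepsilon]^m$, $\gamma\in\mathcal C$, of schedules containing a unit step, such that*

$$(1-\varepsilon)\,\sigma\frac{\gamma_d}{\gamma_1}\le\Gamma_d^\circ(h(\gamma))\le\Gamma_d(h(\gamma))\le(1+\varepsilon)\,\sigma\frac{\gamma_d}{\gamma_1}\qquad(d\ge1).\tag{26}$$

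*If $D\ge2$, then $\sigma$ can be taken arbitrarily small.*

*Proof.* For $D=1$, take $h=(1)$ and $\sigma=\frac12$, by Lemma 2.

Let $D\ge2$. Apply the induction hypothesis with accuracy $\varepsilon/2$ to the vectors $(\gamma_2,\dots,\gamma_D)$. It provides a scale $\sigma'$ and a family $h'$ such that, for every $d\ge2$, both $\Gamma_{d-1}(h')$ and $\Gamma_{d-1}^\circ(h')$ are within relative error $\varepsilon/2$ of $\sigma'\gamma_d/\gamma_2$. Define

$$h(\gamma)=\big((h')^\omega,\ R(t)\big),\qquad t=\frac{2\gamma_2}{\omega\sigma'\gamma_1}.$$

We choose a small $\omega\le\varepsilon$ first. Then $t$ ranges over a compact set, and we take $R$ and $\sigma$ from Proposition 5 with $\delta=\varepsilon/4$.

For small $\omega$, (18) shows that every instance enters $R(t)$ at a point of norm at most $2$. Combining (15) and (18) gives

$$\frac{\|g_{\rm end}\|^2}{\sigma^2}\le\nu^2\Big(1+\frac\varepsilon2\Big)^2\frac{\gamma_d^2}{\gamma_1^2}+(1-\nu^2)+\frac\varepsilon4+O(\omega^{1/4}).$$

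This includes $d=1$, because $\Gamma_0=0$. The implied constant depends only on $\mathcal C$, $\sigma'$ and the length of $h'$. Since $\gamma_d\ge\gamma_1$, the first two terms sum to at most $(1+\varepsilon/2)^2\gamma_d^2/\gamma_1^2$. The upper bound in (26) follows once the last term is at most $\varepsilon/4$.

For $d\ge2$, (19), Lemma 2 and (14) give

$$\Gamma_d^\circ(h(\gamma))\ge\sigma t\,\frac\omega2\,\Gamma_{d-1}^\circ(h')\ge\Big(1-\frac\varepsilon2\Big)\sigma\frac{\gamma_d}{\gamma_1}.$$

For $d=1$, note that the step sum of $(h')^\omega$ is bounded independently of $\gamma$ and $\sigma$. Thus (6) and (14) give $\Gamma_1^\circ(h(\gamma))\ge(1-\varepsilon)\sigma$ once $\sigma$ is small enough. □

An initial step now sets the scale, and a final run of twos converts gradient norms into objective values.

**Lemma 8** (Objective profiles)**.** *Let $D\ge2$, let $\mathcal C\subset\mathcal P_D$ be compact, and let $0<\varepsilon<1$. Put $\underline w=\min_{w\in\mathcal C}w_1$. There are $c_0\in(0,1]$ and $M_0$ with the following property. For all $M\ge M_0$ and $c\ge c_0$, some continuous family $H(w)\in\mathbf R^M$, $w\in\mathcal C$, satisfies*

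$$\big|W_d^{(M)}(H(w))-cw_d\big|\le\varepsilon cw_d\qquad(1\le d\le\infty).\tag{27}$$

*The first step of $H(w)$ is $1+\sqrt{cw_1/(c_0\underline w)}$, and the others lie in $[1,2+\varepsilon]$. In each finite dimension, some instance has $f(x_M)\ge(1-\varepsilon)cw_d$ and $\pm x_M\in Z(f)$.*

*Proof.* Apply Proposition 7 to $\gamma_d=\sqrt{w_d}$, with accuracy $\varepsilon/4$ and with $\sigma^2\le2\underline w$. Put

$$c_0=\frac{\sigma^2}{2\underline w},\qquad\lambda=\frac{\sqrt{2cw_1}}\sigma\ge1,\qquad H(w)=\big(1+\lambda,\ h(\gamma),\ \underbrace{2,\dots,2}_{n}\big),$$

where $n=M-m-1$. By (5), the first iterate has norm at most $\lambda$. After $h(\gamma)$, the iterate has norm at most $2^m\lambda$, and its gradient has norm at most $\lambda\Gamma_d(h(\gamma))$. Hence (10) and (26) give

$$W_d^{(M)}(H(w))\le\Big(1+\frac\varepsilon4\Big)^2cw_d+\frac{2\cdot4^mcw_1}{3n\sigma^2}.$$

This is at most $(1+\varepsilon)cw_d$ once $n$ exceeds a threshold independent of $c$, $w$ and $d$.

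Conversely, let $(f,u)$ be anchored for $h(\gamma)$, with terminal point $u_m$. Run $H(w)$ on $\lambda^2f(\cdot/\lambda)$ from $-u$. The quadratic set of this function contains $[-\lambda u,0]$, so the first step leads to $\lambda u$. The block $h(\gamma)$ then leads to $\lambda u_m$, and each remaining step only changes the sign. The terminal value is $\frac12\lambda^2\|u_m\|^2$. By (26), its supremum is at least $(1-\varepsilon/4)^2cw_d>(1-\varepsilon)cw_d$.

Taking the supremum over finite $d$ gives the case $d=\infty$. □

**Theorem 9** (Exact realization)**.** *Let $0<w_1<\dots<w_D<w_\infty$ be real numbers, and let $0<\varepsilon<1$. For every sufficiently large $M$, there is a schedule with $h_1\ge2$ and $h_2,\dots,h_M\in[1,2+\varepsilon]$ such that*

$$W_d^{(M)}(h)=w_d\qquad\text{for }d\in\{1,\dots,D,\infty\}.\tag{28}$$

*There is also $c_0>0$ such that, for every sufficiently large $M$, some $h\in[1,2+\varepsilon]^M$ satisfies (28) with $c_0w_d$ in place of $w_d$.*

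*Proof.* Regard $w=(w_1,\dots,w_D,w_\infty)$ as a point of $\mathcal P_{D+1}$. Its entries increase strictly, so there is $0<\theta\le\varepsilon/2$ for which the box

$$\mathcal C=\{w':|w_i'-w_i|\le\theta w_i\text{ for all }i\}$$

lies in $\mathcal P_{D+1}$. Apply Lemma 8 to this box with accuracy $\theta/2$. Fix $M\ge M_0$ and $c\in\{1,c_0\}$, and define

$$\Psi(w')=c^{-1}\big(W_1^{(M)},\dots,W_D^{(M)},W_\infty^{(M)}\big)(H(w')).$$

The map $\Psi$ is continuous by Lemma 1. By (27), $|\Psi_i(w')-w_i'|\le\theta w_i'/2\le\theta w_i$. Thus $w'\mapsto w+w'-\Psi(w')$ maps $\mathcal C$ continuously into itself. Brouwer's theorem gives a fixed point, and at that point $\Psi(w')=w$.

The choice $c=1$ proves (28). For $c=c_0$, the first step is at most

$$1+\sqrt{\frac{1+\theta}{1-\theta}}\le2+2\theta\le2+\varepsilon,$$

which proves the second statement. □

**Theorem 10** (Cubes with a prescribed profile)**.** *Let $(w_d)_{d\ge1}$ be positive, nondecreasing and bounded, and let $0<\varepsilon<1$. For every sufficiently large $M$, there is a full-dimensional cube of positive schedules on which*

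$$\big|W_d^{(M)}(h)/w_d-1\big|<\varepsilon\qquad\text{for all }d\ge1.$$

*Consequently, the closure in $\ell^\infty$ of the set of profiles of finite positive schedules consists exactly of the bounded nonnegative nondecreasing sequences.*

*Proof.* Choose $D\ge2$ with $w_D\ge(1-\varepsilon/3)\sup_dw_d$. Apply Lemma 8 to the single vector $(w_1,\dots,w_D)$, with accuracy $\varepsilon/3$ and $c=1$. The resulting schedule has relative error at most $2\varepsilon/3$ in every dimension. Since $w_d\ge w_1>0$, Lemma 1 keeps the error below $\varepsilon$ on a small cube around it.

For the last statement, the bounded nonnegative nondecreasing sequences form a closed set that contains every profile. The positive sequences are dense in that set. □

## 6 A convergent infinite schedule

We finally append steps that increase to two. Their sum diverges, and the objective value tends to zero on every instance.

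**Theorem 11** (Prescribed leading constants)**.** *Let $(w_d)_{d\ge1}$ be positive, nondecreasing and bounded. Let $0<\alpha<1$ and $0<\varepsilon<1$. There are an infinite positive schedule $h$ and an integer $M_1$ such that*

$$(1-\varepsilon)\frac{w_d}{M^\alpha}\le W_d^{(M)}(h_{1:M})\le(1+\varepsilon)\frac{w_d}{M^\alpha}\qquad(M\ge M_1,\ d\ge1).\tag{29}$$

*Proof.* Put $\delta=\varepsilon/4$ and fix an integer $J\ge1/\delta$. Truncating $w$ as in the preceding proof, Lemma 8 gives a schedule $H$, of some length $M_0$, with

$$W_d^{(M_0)}(H)\le(1+\delta)J^{-\alpha}w_d\qquad(d\ge1).$$

In each dimension it also gives an instance whose terminal point $x$ satisfies $\pm x\in Z(f)$ and $f(x)\ge(1-\delta)J^{-\alpha}w_d$.

Continue $H$ with the steps $1+a_j$, $j\ge1$, where

$$a_j=\Big(\frac{J+j-1}{J+j}\Big)^{\alpha/2},\qquad\Pi_j=\prod_{i\le j}a_i^2=\Big(\frac J{J+j}\Big)^\alpha.$$

Then $\frac12\le a_j<1$ and $1-a_j\le1/(J+j)\le\Pi_j/J$. On the instances just described, the first $j$ new steps multiply the objective value by $\Pi_j$. For $M=M_0+j$, this gives

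$$W_d^{(M)}(h_{1:M})\ge(1-\delta)w_d(J+j)^{-\alpha}.\tag{30}$$

Now take any instance and index its iterates from the end of $H$. By (5), the new initial point has norm at most a number $r$ that depends only on $H$. Divide the second part of (9) for step $j$ by $\Pi_j$ and sum. Since $\|g_0\|^2\le2f_0$, we obtain

$$\frac{\|g_j\|^2}{\Pi_j}\le\|g_0\|^2+\frac{2f_0}J\le2(1+\delta)f_0.$$

Apply (10) to the last $l=\lceil j^{(1+\alpha)/2}\rceil$ of the first $j$ new steps. This gives

$$W_d^{(M)}(h_{1:M})\le(1+\delta)^2w_d(J+j-l)^{-\alpha}+\frac{r^2}{3l}.\tag{31}$$

As $j\to\infty$, we have $l=o(j)$ and $1/l=o(j^{-\alpha})$. Because $w_d\ge w_1>0$, (30) and (31) imply (29) beyond a horizon independent of $d$. □

**Scope of the results.** Equal entries in a profile are obtained only up to an arbitrarily small relative error. We do not know whether every positive, nondecreasing, eventually constant sequence is exactly a profile. The horizons produced here are very long, and we have not tried to minimize them. No step of the proofs relies on computation.
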